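# On the Potentiality of Untrained Models: Depth Turns Constant Shifts into Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shift adapter adds one constant vector after each block of a frozen transformer. In experiments it matches LoRA and full fine-tuning, which has been read as evidence that the base model already holds the expertise. But can a constant really not teach? We prove that it can, in pre-norm transformers of width $d$ and depth $L\le d$ with Lipschitz sublayers and residual scale $L^{-1/2}$. Take any two training procedures whose weight distributions have relative entropy $O(d)$ from the initialization. A shift adapter turns a model from the first into a model from the second, up to an error $O(L^{-1/5})$ that is independent of the width and the context length. Shift adapters therefore match fine-tuning of all attention and MLP matrices, and they do so even on a base model that was never trained. We also determine the limit of this effect: a shift adapter stores a table of $\Theta(L)$ entries at every width, while a rank-$r$ update stores $r$. We discuss the implications on fine-tuning, on the potentiality principle, and on neural thickets.

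## 1 Introduction

A foundation model can be adapted by changing its weights, as in full fine-tuning and LoRA (Hu et al., 2022), or by adding fixed vectors to its hidden states. The second kind of change looks much weaker, since it is the same for every input. Yet Gröger, Wen and Brbić (2026) found that a *shift adapter*, one trained vector per block, matches LoRA on 17 tasks and 18 language models. They conclude that the base model holds task expertise in *potentiality* and that adaptation only *actualizes* it. They also propose a test: a capacity counts as actualized if a constant shift produces it on unseen inputs.

But what does the success of a shift say about the base model? The test presumes that a constant cannot install a new computation, and existing theory does not settle whether it can. First-order analyses relate a weight update to a shift that depends on the input. Universality theorems for frozen networks use a host that is much larger than the target. Neither compares a shift adapter with fine-tuning of the same network.

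We make this comparison for deep transformers. We measure a training procedure by its *budget*, the relative entropy of the trained weights from the initialization, divided by the width. Bounded budgets allow updates of every matrix, found by any algorithm, that change the hidden states by order one.

> **The Depth Principle.** At a depth that depends on the budget but not on the width, a shift adapter turns a model trained with bounded budget into a model trained by any other such procedure. In this regime, an untrained model has the same potentiality as a pretrained one.

The principle proves the parity between shifts and fine-tuning in this regime, and shows that the parity needs no expertise in the base model. Its proof has two parts. First, every such procedure, including backpropagation, has the same distribution as an update that never looks at later layers. Second, a shift can implement such an update by switching off a vanishing fraction of the units. The intended effect adds up across blocks, while the side effects cancel.

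## 2 Models, shifts and training budgets

**Norms.** We write $|x|$ for the Euclidean norm and $\|x\|=|x|/\sqrt d$ for a vector of any length. For an array $A$ with one column $a_t$ for each of $n$ positions, we set
$$\|A\|^2=\sum_{t=1}^n p_t\|a_t\|^2,\qquad p_t=\frac1{2n}+\frac12\mathbf 1\{t=n\}.$$
This norm controls both the average position and the last one. For weight matrices we use the operator norm $\|\cdot\|_{\rm op}$ and the Frobenius norm $\|\cdot\|_F$.

**The transformer.** Fix constants $K\ge1$ and $\rho>0$. Let $\operatorname{Norm}(x)=x/\sqrt{\|x\|^2+\rho^2}$ be the RMSNorm, applied at each position, and let $\eta=L^{-1/2}$. Block $\ell$ maps $H\in\mathbb R^{d\times n}$ to $H''$ by
$$H'=H+\eta\,U_{\ell,1}\,\phi_{\ell,1}(W_{\ell,1}\operatorname{Norm}H),\qquad H''=H'+\eta\,U_{\ell,2}\,\phi_{\ell,2}(W_{\ell,2}\operatorname{Norm}H').$$
The first sublayer is attention and the second is the MLP. In each, $W\in\mathbb R^{k\times d}$ stacks the input projections and $U\in\mathbb R^{d\times m}$ is the output projection, with $m\le k\le Kd$.

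We call row $i$ of $\phi(A)$ a *unit*, and row $i$ of $A$ its *gate*. For every $n$, we assume:

- **(F1)** $\|\phi(A)-\phi(A')\|\le K\|A-A'\|$.
- **(F2)** $|\phi(A)_{it}|\le K(1+|A_{it}|)$.
- **(F3)** Each unit has a resting value $o_i\in[-K,K]$, independent of $n$, such that $\sum_tp_t(\phi(A)_{it}-o_i)^2\le K\sum_tp_te^{A_{it}}$.

Condition (F3) says that a very negative gate makes a unit nearly constant. The conditions hold for ReLU, GELU and SiLU MLPs. They also hold for SwiGLU, and for causal softmax attention with rotary embeddings and a fixed head size, if the projections are clipped at a fixed level (Appendix A.1).

**Shift adapter.** A shift adapter $b=(b_1,\dots,b_L)$ adds $b_\ell\in\mathbb R^d$ at every position after block $\ell$. An *input* is a deterministic array $X$ of any length whose columns have norm at most $K$, so the embeddings are fixed. We write $h(X;\theta,b)$ for the final hidden states under weights $\theta$, and omit $b$ when it is zero.

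**Training budget.** Let $P$ be the initialization, under which all weights are independent $N(0,1/d)$. A training procedure produces weights with some distribution $Q$. We say that it has *budget* $\kappa$ if
$$\mathrm{KL}(Q\,\|\,P)\le\kappa d.$$
An untrained model has budget $0$.

**Proposition 1 (Fine-tuning and random search have bounded budget).** *Let $\theta$ have budget $\kappa$, let $0<s\le1$, and let $G,G_1,G_2,\dots$ be fresh draws from $P$.*

*(i) Let $\Delta$ be an update of all matrices, computed in any way from $\theta$ and data, with $\mathbb E\|\Delta\|_F^2\le F^2$. Then $\sqrt{1-s^2}\,(\theta+\Delta)+sG$ has budget $\kappa+F^2/(2s^2)$.*

*(ii) Any rule that selects one of at most $e^{\lambda d}$ perturbations $\sqrt{1-s^2}\,\theta+sG_j$ has budget $\kappa+\lambda$.*

The noise level $s$ can be an arbitrarily small constant. Under this residual scale, updates of operator norm $L^{-1/2}$ per matrix change the hidden states by order one (Yang et al., 2024; Bordelon et al., 2024). A rank-$r$ LoRA of that size on every matrix has $F^2=O(r)$, at every depth and width.

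## 3 Reproducing any training with a shift adapter

**Theorem 2 (A shift adapter turns one training procedure into any other).** *For all $\kappa\ge1$ and $\delta>0$ there are $C$ and $L_0$, depending only on $\kappa,\delta,K,\rho$, with the following property. Let $d\ge L\ge L_0$, and let $Q_0$ and $Q_1$ have budget $\kappa$. Then there are jointly distributed weights $\theta^0\sim Q_0$, weights $\theta^1\sim Q_1$ and a shift adapter $b$ such that, for every input $X$,*
$$\Pr\Big(\big\|h(X;\theta^0,b)-h(X;\theta^1)\big\|>C\,L^{-1/5}\Big)\le\delta .$$
*The shifts are small: $\frac1L\sum_\ell\mathbb E\|b_\ell\|^2\le CL^{-2/5}$.*

The adapter is built without reference to any input. One adapter therefore reproduces the hidden states of $\theta^1$ on most inputs of any fixed distribution. The theorem chooses how the two models are paired. Corollary 5 compares a base model with its own fine-tuned version.

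**Training without looking ahead.** We order the matrices block by block, and within a block as $W_{\ell,1},W_{\ell,2},U_{\ell,1},U_{\ell,2}$. An update $\Delta(\theta)$ is *causal* if the change of each matrix depends only on that matrix and the earlier ones.

Backpropagation is not causal. However, every distribution with budget $\kappa$ is the distribution of $\theta+\Delta(\theta)$, where $\theta\sim P$ and $\Delta$ is causal with $\mathbb E\|\Delta\|_F^2\le2\kappa$ (Lemma 6). Theorem 2 thus follows from a result on causal updates, which also allows ranks that grow with the depth.

**Theorem 3 (Depth replaces rank).** *Let $\theta\sim P$, and let $\theta^0=\theta+\Delta^0$ and $\theta^1=\theta+\Delta^1$ with both updates causal. Suppose that for each update the squared operator norms of its $4L$ matrices have expected sum at most $B$, and that*
$$\mathbb E\|\theta^1-\theta^0\|_F^2\le r,\qquad 1\le r\le L.$$
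*For every $\delta>0$ there are $C$ and $L_0$, depending only on $B,\delta,K,\rho$, such that if $d\ge L\ge L_0$, then a random shift adapter $b$ satisfies, for every input $X$,*
$$\Pr\Big(\big\|h(X;\theta^0,b)-h(X;\theta^1)\big\|>C\,(r/L)^{1/5}\Big)\le\delta .$$
*Moreover, $\frac1L\sum_\ell\mathbb E\|b_\ell\|^2\le C(r/L)^{2/5}$.*

The base update $\Delta^0$ may have full rank. If the two models differ by a LoRA of rank $k$, we can take $r=O(Bk)$. A causal LoRA is thus reproduced once the depth exceeds a constant multiple of its rank.

**How a constant acts as a weight update.** Suppose that we want to move the output vector $u_i$ of unit $i$ by a small vector $T_i$. We cannot change $u_i$, but we can switch the unit off, with a small probability, when $u_i$ points away from $T_i$. With the right probability, a unit that stays on has $\mathbb E[u_i]=T_i$. On average, the remaining units then carry the update for every input at once.

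Only a fraction of about $\sqrt{r/L}$ of the units is switched off, so one short vector can close all their gates. The next shift subtracts this vector again. Within one block, the side effects of this operation are larger than the update it simulates. They are nearly centered, however, so they grow like the square root of the number of blocks, while the simulated updates add up linearly.

## 4 The capacity of a shift adapter

Gröger et al. (2026) observe that a shift adapter holds about 200 entries of a key–value table, far fewer than it has parameters. We now show that the number of entries is set by the depth, and that the relation between rank and depth in Theorem 3 has the right order.

**Tables.** Suppose that each MLP has at least $d$ ReLU units, and let $r\le d/2$. The keys are the one-token inputs $x_j=\sqrt d\,e_j$ for $j\le r$. The value $y_j$ is zero in the first $r$ coordinates and has independent uniform signs in the others. We write $\langle x,y\rangle=x\cdot y/d$. A model *recalls* entry $j$ if its output $h$ on $x_j$ satisfies $\langle h,y_j\rangle\ge\gamma$ and $\|h\|\le R$. It *stores* the table if it recalls at least half of the entries.

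**Theorem 4 (A shift adapter stores order $L$ entries at every width).** *There are $\gamma,R,c,C>0$, depending only on $K$ and $\rho$, such that the following hold for $d\ge L\ge C$ and $\theta\sim P$.*

*(a) For every $r\le d/2$, a causal rank-$r$ update with $B\le C$ stores the table with probability at least $0.9$.*

*(b) If $r\le cL$, a shift adapter on $\theta$ stores the table with probability at least $0.9$. It lies in a set of at most $2^{KLd}$ adapters that depends only on $\theta$.*

*(c) Take any set of at most $2^{pLd}$ adapters that depends only on $\theta$, where $p\ge1$. If $r\ge CpL$, then with probability at least $1-e^{-d}$ none of them stores the table.*

Part (c) covers all adapters in a $p$-bit number format, whatever their norm. Unlimited precision does not restore a dependence on the width: real adapters with $\|b_\ell\|\le1$ fail for $r\ge CL^{3/2}$ (Appendix A.4). Recall here requires a constant alignment with the value, which is a stronger demand than ranking the value first.

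## 5 Implications of the depth principle

A *task* is a distribution over labeled inputs, together with a score in $[0,1]$ that is $K$-Lipschitz in the final hidden states. Let $S(\theta,b)$ be the expected score on this distribution, and $S(\theta)=S(\theta,0)$. The best score that an initialization reaches by chance with probability $e^{-\lambda d}$ is
$$v(\lambda)=\max\{v:\ P(S(\theta)\ge v)\ge e^{-\lambda d}\}.$$

**Corollary 5 (Shift adapters match training on every task).** *For all $\kappa,\lambda,\varepsilon,\delta>0$ there is $L_0$, depending only on these numbers and on $K,\rho$, such that the following hold for $d\ge L\ge L_0$, every task, and every base model $\theta^0$ with budget $\kappa$.*

*(a) With probability at least $1-\delta$, some $b$ has $S(\theta^0,b)>v(\lambda)-\varepsilon$.*

*(b) Let $\theta^1$ have budget $\kappa$ and any joint distribution with $\theta^0$. With probability at least $1-2\delta$, some $b$ has $S(\theta^0,b)>S(\theta^1)-\varepsilon$.*

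**Implications on fine-tuning.** Let $\theta^1$ be obtained from $\theta^0$ by LoRA or full fine-tuning, followed by noise as in Proposition 1. Part (b) says that a shift adapter on the same base model reaches the same score on unseen inputs. The update need not have a large component shared across inputs. Gröger et al. (2026) prove that within one block no change of attention equals a nonzero shift. Across many blocks, this difference no longer limits what a shift adapter can achieve.

**Implications on potentiality.** Now let $\theta^0$ be untrained, and let $\theta^1$ be pretrained and fine-tuned with bounded total budget. The base model is independent of all data, yet a constant shift brings it to the score of $\theta^1$. By the proposed test, it holds all the expertise of $\theta^1$ in potentiality. The existence of an actualizing shift therefore cannot by itself show that pretraining supplied a capacity. Such a conclusion needs a further comparison, for example of the data needed to find the shift or of the depth it requires.

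**Implications on neural thickets.** Gan and Isola (2026) find task experts among random perturbations of the weights. Part (a) links such experts to shifts. If experts have density at least $e^{-\lambda d}$ under $P$, then most base models have a shift that is nearly as good. By Proposition 1 and part (b), shift adapters also match the best of exponentially many perturbations of the base model. An actualizing shift can thus exist even where random search finds no expert.

**What the theorems do not cover.**

- *Scale.* Our constants grow exponentially with the budget and depend on $\rho$ and the clipping level. They give no useful bound at the depth of current models, and we do not claim that large-scale pretraining has a small budget. Some condition on the base model is needed, since a model with zero output matrices can only be moved by a constant.
- *Optimization.* We construct the adapter and do not show that gradient descent finds it. The failures of trained shifts at early checkpoints reported by Gröger et al. (2026) are consistent with our results.
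- *Regularity.* Unclipped attention and SwiGLU do not satisfy (F1). A fine-tuning that is not causal is covered only to the extent that its score survives the noise in Proposition 1.

## 6 Related work

**Weight updates and steering.** Sinii et al. (2025) and Gröger et al. (2026) train one vector per layer, and Wang et al. (2025) find LoRAs that act as steering vectors. Adila et al. (2026) relate weight updates to input-dependent activation changes at first order. Kunda et al. (2026) average such changes over inputs, with an error governed by how much they vary between inputs. Our guarantee holds for changes of order one that vary with the input.

**Frozen random networks.** Williams et al. (2025) prove that learned biases make a sufficiently wide random network universal. The idea of using a bias to switch off units appears in their proof, and the view of masking as a form of training is due to Zhou et al. (2019). Malach et al. (2020) prune, and Giannou et al. (2023) rescale, a random network that is polynomially larger than its target. Liu et al. (2026) and Hsu and Lai (2026) program random transformers through embeddings and prompts. In our results the host and the target have the same size, the host may be trained, and the control is one vector per block.

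**Depth limits and entropy.** Yang et al. (2024), Bordelon et al. (2024) and Chizat (2025) describe the training of very deep residual networks, in which contributions average across layers. Relative entropy from the initialization, measured after adding weight noise, is standard in PAC-Bayes bounds (Dziugaite and Roy, 2017). Lemma 6 is the triangular coupling of Talagrand (1996), a discrete relative of Föllmer's representation of entropy by an adapted drift (see Lehec, 2013). We use it with depth in the role of time.

**Eliciting and teaching.** Donoway et al. (2026) separate the two by an excess description length. Corollary 5 supports the use of such a cost in place of a test based on existence.

## 7 Conclusion

We asked whether a constant shift can teach. In deep transformers with bounded training budget, it can reproduce any training, at a depth that is independent of the width. Its capacity for tables is that of an update whose rank is proportional to the depth. Depth alone is thus enough to make shift adapters match fine-tuning. It remains open whether gradient descent finds these shifts, and how pretraining changes the cost of finding them.

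## References

- D. Adila, J. Cooper, A. Yun, A. Trost, F. Sala. Weight updates as activation shifts: A principled framework for steering. arXiv:2603.00425, 2026.
- B. Bordelon, L. Noci, M. Li, B. Hanin, C. Pehlevan. Depthwise hyperparameter transfer in residual networks: Dynamics and scaling limit. ICLR, 2024.
- L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- E. Donoway, H. Joren, F. Roger, J. Leike. Excess description length of learning generalizable predictors. arXiv:2601.04728, 2026.
- G. K. Dziugaite, D. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. UAI, 2017.
- Y. Gan, P. Isola. Neural thickets: Diverse task experts are dense around pretrained weights. arXiv:2603.12228, 2026.
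- A. Giannou, S. Rajput, D. Papailiopoulos. The expressive power of tuning only the normalization layers. COLT, 2023.
- F. Gröger, S. Wen, M. Brbić. On potentiality and actuality of foundation models. arXiv:2611.32991, 2026.
- A. Hsu, R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
- S. P. Kunda, A. Kurz, T. Dominik, U. Maoz. First-order steering: Translating weight adaptation into activation steering. arXiv:2610.04283, 2026.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
- J. Liu, A. Andoni, D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.
- E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. ICML, 2020.
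- V. Sinii et al. Steering LLM reasoning through bias-only adaptation. EMNLP, 2025.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Wang, J. Engels, O. Clive-Griffin, S. Rajamanoharan, N. Nanda. Simple mechanistic explanations for out-of-context reasoning. arXiv preprint, 2025.
- E. Williams et al. Expressivity of neural networks with random weights and learned biases. ICLR, 2025.
- G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI: Feature learning in infinite-depth neural networks. ICLR, 2024.
- H. Zhou, J. Lan, R. Liu, J. Yosinski. Deconstructing lottery tickets: Zeros, signs, and the supermask. NeurIPS, 2019.

## A Proofs

The constants $C,c>0$ may change from line to line. They never depend on $d$, $L$, $n$, $r$ or the input.

### A.1 Standard sublayers satisfy the assumptions

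ReLU, GELU and SiLU are Lipschitz, vanish at zero and satisfy $\sigma(a)^2\le Ce^a$. This gives (F1)–(F3) with $o_i=0$. The same holds for the clipped SwiGLU unit $\mathrm{SiLU}(\min(a,\beta))\operatorname{clip}(a')$, where $\operatorname{clip}$ projects onto $[-\beta,\beta]$, because both factors are bounded and Lipschitz.

For attention, let $(\mathsf My)_t=t^{-1}\sum_{s\le t}y_s$. Hardy's inequality $\sum_t(\mathsf My)_t^2\le4\sum_ty_t^2$, together with Jensen's inequality at $t=n$, gives
$$\sum_tp_t(\mathsf My)_t^2\le5\sum_tp_ty_t^2. \tag{1}$$
Clipped queries and keys of a fixed head size give bounded scores, so the attention weights satisfy $\pi_{ts}\le C/t$. Suppose that the projections of a head change by a vector of length $y_s$ at each position $s$. Differentiating the softmax shows that its output at $t$ changes by at most $C(y_t+(\mathsf My)_t)$. Summing (1) over the heads gives (F1).

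A unit is an output channel $\phi_{it}=\sum_{s\le t}\pi_{ts}\operatorname{clip}(A_{is})$, and its gate is the value channel. It is bounded, which gives (F2). With $o_i=-\beta$ we have $0\le\phi_{it}-o_i\le Ct^{-1}\sum_{s\le t}e^{A_{is}/2}$, so (1) gives (F3).

### A.2 Budgets and causal updates

*Proof of Proposition 1.* The kernel $\Pi(\theta,\cdot)=N(\sqrt{1-s^2}\,\theta,\ s^2I/d)$ leaves $P$ invariant. Let $\theta'$ be the new weights. The chain rule and the data processing inequality give
$$\mathrm{KL}(\mathrm{Law}(\theta')\,\|\,P)\le\kappa d+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta'\mid\theta)\,\|\,\Pi(\theta,\cdot)\big).$$
In (i), the last term is at most $dF^2/(2s^2)$, by convexity and the formula for Gaussians of equal covariance. In (ii), the conditional law has density at most $e^{\lambda d}$ with respect to $\Pi(\theta,\cdot)$. ∎

**Lemma 6 (Every training procedure has a causal version).** *If $Q$ has budget $\kappa$, there is a causal update $\Delta$ such that, for $\theta\sim P$, the weights $\theta+\Delta(\theta)$ have distribution $Q$ and $\mathbb E\|\Delta\|_F^2\le2\kappa$.*

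*Proof.* We use the one-dimensional inequality of Talagrand (1996): the increasing map $g$ that sends $\xi\sim N(0,1/d)$ to a distribution $\mu$ satisfies
$$\mathbb E(g(\xi)-\xi)^2\le\tfrac2d\,\mathrm{KL}(\mu\,\|\,N(0,1/d)).$$
List the scalar weights in the order of the matrices. Having defined $\theta'_1,\dots,\theta'_{j-1}$, let $\theta'_j$ be the image of $\theta_j$ under the increasing map to the conditional distribution $Q(\cdot\mid\theta'_1,\dots,\theta'_{j-1})$ of coordinate $j$. Then $\theta'\sim Q$, and $\Delta=\theta'-\theta$ is causal. Summing the inequality over $j$ and using the chain rule gives the bound. ∎

*Proof of Theorem 2.* Apply Lemma 6 to $Q_0$ and $Q_1$ with the same $\theta$. Then apply Theorem 3 with $B=2\kappa$ and $r=8\kappa$. ∎

### A.3 A shift adapter reproduces a causal update

**Proof idea.** We follow the difference between the hidden states of the two models, block by block. We choose the switched-off units so that the conditional mean of each increment nearly vanishes. Its conditional variance is small as well, because few units are affected. A weighted Grönwall inequality then sums the errors. Throughout, constants may depend on $B,\delta,K,\rho$, and
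$$Z=(L/r)^{1/20}\ge1 .$$

**Notation.** Fix a block $\ell$ and drop its index. Stack the two input matrices of $\theta$ into $W$, and place its two output matrices side by side in $U=[U_1,U_2]$. Stack the feature maps into $\phi$ and the resting values into $o$. There are at most $2Kd$ units. Unit $i$ has the gate row $w_i$ of $W$ and the column $u_i$ of $U$.

Model $a\in\{0,1\}$ has matrices $W^a$ and $U^a=U+\Delta_U^a$. A set of units as a subscript selects columns of an output matrix, rows of a feature array, or gate rows of $W$. A vector added to an array is added at every position.

Let $\mathcal F_{\ell-1}$ be generated by the weights and the auxiliary coins of the earlier blocks. Let $\mathcal G$ be generated by $\mathcal F_{\ell-1}$ and $W$, and write $\mathbb E_{\mathcal G}$ for the conditional expectation. By causality, $W^0$ and $W^1$ are $\mathcal G$-measurable, while $U$ is independent of $\mathcal G$.

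*Proof of Theorem 3.*

*Step 1: bounded updates and good blocks.* Follow the running sum of the squared operator norms of both updates. Set both updates to zero from the first matrix at which this sum exceeds $8B/\delta$. This preserves causality and the hypotheses, and it changes the models with probability at most $\delta/4$. From now on the sum is at most $8B/\delta$ surely.

Let $\alpha^2$ be the conditional expectation, given $\mathcal G$, of the part of this sum that belongs to the block. Define
$$T=\mathbb E_{\mathcal G}[\Delta_U^1-\Delta_U^0],\qquad\tau=\|T\|_F .$$
Then $\|T\|_{\rm op}\le2\alpha$ and $\|W^a-W\|_{\rm op}\le\alpha$. The hypotheses and Jensen's inequality give
$$\sum_\ell\mathbb E\alpha_\ell^2\le2B,\qquad\sum_\ell\mathbb E\tau_\ell^2\le r. \tag{2}$$

Call the block *good* if $\|W\|_{\rm op}\le C_0$ and, for every nonempty set $D$ of at most $c_0d$ units, the smallest singular value of $W_D$ is at least $1/2$. The singular values of a standard Gaussian $j\times k$ matrix with $j\le k$ lie within $\sqrt j+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). There are at most $(2eK/c_0)^{c_0d}$ sets $D$. Hence, for suitable $C_0$ and $c_0\le1/4$, a block is good except with probability $Ce^{-cd}$.

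In a good block $\|W^a\|_{\rm op}\le C$. By (F2), every feature column computed from a normalized input then has norm at most $C$.

*Step 2: choosing the units.* Call a good block *active* if $\ell\ge2$ and $\tau\le c_0/(4\sqrt KZ^2)$. Let $T_i$ be column $i$ of $T$ and put $\lambda_i=|T_i|\sqrt{\pi d/2}$, so that $\sum_i\lambda_i^2\le2d\tau^2$.

A unit is *eligible* if the block is active and $\lambda_i\le1$. For such a unit let $q_i=\lambda_i/(1+\lambda_i)\le1/2$. Put it in the set $D$ if $u_i\cdot T_i<0$ and an independent coin of bias $2q_i$ shows heads. Let $J$ be the set of eligible units outside $D$.

Given $\mathcal G$, the units are selected independently, and an eligible unit lies in $D$ with probability $q_i$. Let $M=\mathbb E[U\mid\mathcal G,D]$. A half-normal variable of scale $d^{-1/2}$ has mean $\sqrt{2/(\pi d)}$, which gives the columns of $M$ in $D$. The identity $\mathbb E_{\mathcal G}u_i=0$ gives the others:
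$$M_i=-T_i/\lambda_i\ \ (i\in D),\qquad M_i=T_i\ \ (i\in J),\qquad M_i=0\ \ \text{otherwise}. \tag{3}$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_{\mathcal G}|D|\le\sum_i\lambda_i\le2\sqrt K\,d\tau,\qquad\mathbb E_{\mathcal G}\|M\|_F^2\le C\tau. \tag{4}$$
For the second bound, $M=0$ in an inactive block. In an active block, $\tau\le1$ and $\|M\|_F^2\le\tau^2+|D|/d$.

Say that the block *overflows* if $|D|>c_0d/Z^2$. In an active block this threshold is at least twice the mean of $|D|$. By the Chernoff bound, overflow has probability at most $\exp(-c_0d/(6Z^2))$.

*Step 3: the adapter.* If $D$ is nonempty and the block does not overflow, set
$$\zeta=-Z\,W_D^\top(W_DW_D^\top)^{-1}\mathbf 1.$$
Then $w_i\cdot\zeta=-Z$ for every $i\in D$. Otherwise set $\zeta=0$. In all cases,
$$\|\zeta\|^2\le\min\{1,\ 4Z^2|D|/d\}. \tag{5}$$
Note that $\zeta_1=0$. With $\zeta_{L+1}=0$, define
$$b_\ell=\zeta_{\ell+1}-\zeta_\ell+\eta\,(U_\ell^1-U_\ell^0)\,o_\ell .$$
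No input enters this construction.

Now fix an input. Let $Y_\ell$ be the hidden states of $\theta^1$ after block $\ell$. Let $X_\ell$ be those of $\theta^0$ with the adapter, after the shift $b_\ell$, minus $\zeta_{\ell+1}$. Block $\ell$ of the adapted model then receives $X_{\ell-1}+\zeta_\ell$. Both $X_\ell$ and $Y_\ell$ are $\mathcal F_\ell$-measurable. Their difference $e_\ell=X_\ell-Y_\ell$ starts at zero, and $e_L$ is the error we must bound.

Block $\ell$ of model $a$ adds $\eta U^a\phi(W^a\operatorname{Norm}H)+\mathcal R^a$ to its input $H$. Here $\mathcal R^a=\eta U_2^a\psi^a$, where $\psi^a$ is the array of MLP features at $H'$ minus that at $H$. Write $X,Y,e$ for the values at $\ell-1$, and set
$$f=\phi(W^0\operatorname{Norm}(X+\zeta))-o,\qquad g=\phi(W^1\operatorname{Norm}Y)-o.$$
Let $\bar f$ and $\bar g$ be the same arrays with $W$ in place of $W^0$ and $W^1$. The last term of $b_\ell$ cancels the resting values, so
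$$e_\ell-e=\eta\Big[U(f-g)+\Delta_U^0(f-g)-(\Delta_U^1-\Delta_U^0)g\Big]+\mathcal R^0-\mathcal R^1. \tag{6}$$

For the analysis we modify the two processes on rare events. If a block is not good, both processes skip it. If it overflows, we replace the rows $D$ of $f$ and $\bar f$ by zero and define $X_\ell$ by (6). Since $d\ge L$ and $Z^2\le L^{1/10}$, the probability of any modification is at most $\delta/4$ for $L\ge L_0$. Steps 4 and 5 concern a good block.

*Step 4: the features are close, and the chosen units are off.* Let $\nu_t=1+\|X_t\|$, where $X_t$ is column $t$ of $X$, and let $\xi_{it}=w_i\cdot X_t/\nu_t$. Since $\|\zeta\|\le1$, the denominator of $\operatorname{Norm}(X_t+\zeta)$ lies between $\nu_t/C$ and $C\nu_t$.

Without overflow, the gate of a unit $i\in D$ in $\bar f$ is therefore at most $C|\xi_{it}|-Z/(C\nu_t)$ at position $t$. By (F3), and trivially in case of overflow,
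$$\|\bar f_i\|^2\le\Lambda_i:=\frac Kd\sum_tp_t\exp\Big(C|\xi_{it}|-\frac Z{C\nu_t}\Big)\qquad\text{for }i\in D. \tag{7}$$
Define the $\mathcal G$-measurable quantities
$$\Lambda=\sum_i\Lambda_i,\qquad N=\Big(d\sum_i\|\bar g_i\|^4\Big)^{1/2},$$
$$\Omega=\|e\|^2+\alpha^2+Z^2\tau+\tau N+\Lambda+\mathbf 1\{\ell=1\}+\frac1L,$$
where the sums run over all units.

By (F1), $\|f-\bar f\|$ and $\|g-\bar g\|$ are at most $K\alpha$. The map $\operatorname{Norm}$ is $1/\rho$-Lipschitz, so (F1) and (5) give
$$\|\bar f-\bar g\|^2\le C\big(\|e\|^2+Z^2|D|/d\big).$$
This also holds in case of overflow, where the left side is at most $C$ and $Z^2|D|/d>c_0$. With (4) we obtain
$$\mathbb E_{\mathcal G}\|f-g\|^2+\mathbb E_{\mathcal G}\|\bar f-g\|^2\le C\Omega. \tag{8}$$

In an active block, each unit lies outside $J$ with conditional probability at most $\lambda_i$. Hence
$$\mathbb E_{\mathcal G}\|\bar g_{J^c}\|^2\le\sum_i\lambda_i\|\bar g_i\|^2\le\sqrt2\,\tau N.$$
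In an inactive block, $\|g\|\le C$ and $\Omega\ge c$. In both cases,
$$\mathbb E_{\mathcal G}\|g_{J^c}\|^2\le C\Omega. \tag{9}$$

*Step 5: the mean of an increment nearly vanishes.* The array $g$ is $\mathcal G$-measurable, and $f$ is determined by $\mathcal G$ and $D$. The bracket in (6) therefore has conditional mean
$$\mathbb E_{\mathcal G}[Mf-Tg]+\mathbb E_{\mathcal G}[\Delta_U^0(f-g)].$$
By (8) and the Cauchy–Schwarz inequality, the second term has norm at most $C\alpha\sqrt\Omega$. For the first term, (3) gives
$$Mf-Tg=M(f-\bar f)+T_J(\bar f-g)_J-T_{J^c}\,g_{J^c}+M_D\bar f_D .$$
The first three terms have conditional expected norm at most $C\alpha\sqrt\Omega$, by (4), (8) and (9) respectively.

For the fourth term we take the expectation before the norm. Since $q_i/\lambda_i=1-q_i$,
$$\mathbb E_{\mathcal G}[M_D\bar f_D]=-T\Gamma,\qquad\Gamma_i=(1-q_i)\,\mathbb E[\bar f_i\mid\mathcal G,\ i\in D],$$
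with $\Gamma_i=0$ for units that cannot be selected. By (7), $\|\Gamma\|^2\le\Lambda$, so $\|T\Gamma\|\le2\alpha\sqrt\Omega$.

Next consider the remainders. By (F1), $\|\psi^a\|\le C\eta(1+\|U_1\|_{\rm op})$, so $\mathbb E_{\mathcal G}\|\mathcal R^a\|^2\le C\eta^4$. By causality, $\psi^a$ is determined by $\mathcal G$, $D$ and $U_1$. Given these, the mean of $U_2$ consists of the corresponding columns of $M$. Hence
$$\|\mathbb E_{\mathcal G}\mathcal R^a\|\le\eta\,\mathbb E_{\mathcal G}\big[(\|M\|_F+\|\Delta_U^a\|_{\rm op})\|\psi^a\|\big]\le C\eta^2\sqrt\Omega.$$

It remains to bound the second moment of the bracket. The features are bounded, so the two terms with updates contribute at most $C\alpha^2$. For $U(f-g)$ we use (8) on the event $\|U\|_{\rm op}\le C_1$. For a large constant $C_1$, the complement contributes at most
$$C\,\mathbb E\big[\|U\|_{\rm op}^2\mathbf 1\{\|U\|_{\rm op}>C_1\}\big]\le Ce^{-cd}\le C/L.$$
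Altogether,
$$\|\mathbb E_{\mathcal G}[e_\ell-e]\|\le C(\eta\alpha+\eta^2)\sqrt\Omega,\qquad\mathbb E_{\mathcal G}\|e_\ell-e\|^2\le C\eta^2\Omega.$$
We expand $\|e_\ell\|^2$ and use $C\eta\alpha\|e\|\sqrt\Omega\le\alpha^2\|e\|^2+C^2\eta^2\Omega$ and $\|e\|\le\sqrt\Omega$. This gives
$$\mathbb E_{\mathcal G}\|e_\ell\|^2\le(1+\alpha_\ell^2)\|e_{\ell-1}\|^2+\frac CL\,\Omega_\ell. \tag{10}$$
The inequality holds trivially in a skipped block.

*Step 6: summing over the blocks.* The array $Y$ is independent of $W$, so the gates in $\bar g$ are conditionally Gaussian with variance at most one. By (F2), $\mathbb EN^2\le C$.

Each column of $Y_\ell$ is the sum of an input column, the contributions of the updates to the output matrices, and a martingale. By Step 1 and the Cauchy–Schwarz inequality, the updates contribute at most $C$ in norm. The martingale has at most $2L$ increments, of norm at most $C\eta\|U_{\ell',j}\|_{\rm op}$. Burkholder's inequality for martingale differences $m_j$ in a Hilbert space states that
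$$\Big(\mathbb E\Big\|\sum_jm_j\Big\|^8\Big)^{1/4}\le C\sum_j\big(\mathbb E\|m_j\|^8\big)^{1/4}.$$
Hence the norm of every column of every $Y_\ell$ has eighth moment at most $C$.

Given $\mathcal F_{\ell-1}$, each $\xi_{it}$ is Gaussian with variance at most one. Separating the cases $\|X_t-Y_t\|\ge1$ and $\|X_t-Y_t\|<1$ shows that
$$e^{-Z/(C\nu_t)}\le\|X_t-Y_t\|^2+CZ^{-8}(2+\|Y_t\|)^8.$$
Therefore
$$\mathbb E[\Lambda\mid\mathcal F_{\ell-1}]\le C\|e\|^2+CZ^{-8}\sum_tp_t(2+\|Y_t\|)^8. \tag{11}$$

Let $\omega_\ell=\prod_{j\le\ell}(1+\alpha_j^2)^{-1}$, which is $\mathcal G$-measurable, and let $V_\ell=\mathbb E[\omega_\ell\|e_\ell\|^2]$. Multiply (10) by $\omega_\ell\le\omega_{\ell-1}\le1$ and take expectations. With (11) and the two moment bounds,
$$V_\ell\le\Big(1+\frac CL\Big)V_{\ell-1}+\frac CL\Big(\mathbb E\alpha_\ell^2+Z^2(\mathbb E\tau_\ell^2)^{1/2}+Z^{-8}+\mathbf 1\{\ell=1\}+\frac1L\Big).$$
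By (2), $\sum_\ell(\mathbb E\tau_\ell^2)^{1/2}\le\sqrt{Lr}$. Hence
$$V_L\le C\Big(\frac1L+Z^2\sqrt{r/L}+Z^{-8}\Big)\le C(r/L)^{2/5}.$$

By Markov's inequality, each of the bounds $\omega_L\ge e^{-8B/\delta}$ and $\omega_L\|e_L\|^2\le4V_L/\delta$ fails with probability at most $\delta/4$. Together with the truncation in Step 1 and the modifications in Step 3, the total failure probability is at most $\delta$.

Finally, (4) and (5) give $\mathbb E\|\zeta_\ell\|^2\le CZ^2\mathbb E\tau_\ell$, and the last term of $b_\ell$ has norm at most $C\eta$. The bound on the size of the shifts follows from (2). ∎

### A.4 Tables

*Proof of Theorem 4.*

*Part (a).* Let $A=d^{-1}\sum_jy_jx_j^\top$, so that $Ax_j=y_j$. A sign matrix with at most $d$ rows and columns has operator norm at most $C\sqrt d$, except with probability $e^{-d}$ (Vershynin, 2018, Theorem 4.4.5). We fix values with $\|A\|_{\rm op}\le C$.

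In an MLP with $m$ units, update $U_{\ell,2}$ by $\eta\,(2d/m)\,AW_{\ell,2}^\top$. This update is causal and has rank at most $r$. It has $B\le C$ and expected squared Frobenius norm at most $Cr$.

Run the updated model on $x_j$, and let $z_\ell$ be the normalized input of MLP $\ell$. The update adds $A\hat z_\ell/L$ to the hidden state, where
$$\hat z_\ell=\frac{2d}m\,W_{\ell,2}^\top\operatorname{ReLU}(W_{\ell,2}z_\ell).$$
Given the earlier sublayers, $\hat z_\ell$ has mean $z_\ell$ and $\mathbb E\|\hat z_\ell\|^2\le C$. For a fixed vector $v$ with $\|v\|\le C$, the variance of $\langle v,\hat z_\ell\rangle$ is at most $C/d$.

The frozen terms $\eta U\phi$ form a martingale with mean squared norm at most $C$. Its inner product with such a vector $v$ has variance at most $C/d$. By Doob's and Markov's inequalities, there is a constant $R$ such that all hidden states have norm at most $R-1$ with probability at least $0.995$.

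Take $v=A^\top y_j$. It lies in the span of the keys, so it is orthogonal to the range of $A$. Also $\langle v,x_j\rangle=\|y_j\|^2\ge1/2$. By Doob's inequality, the inner product of $v$ with the hidden state stays above $1/4$, except with probability $C/d$. On these events, for every $\ell$,
$$\langle v,z_\ell\rangle\ge\frac1{4(R+\rho)}=:3\gamma .$$
For the output $h$, the inner product $\langle h,y_j\rangle$ equals $\frac1L\sum_\ell\langle v,z_\ell\rangle$ plus a centered term of variance at most $C/d$. For large $d$, each entry thus satisfies
$$\langle h,y_j\rangle\ge2\gamma,\qquad\|h\|\le R-1 \tag{12}$$
with probability at least $0.99$. Markov's inequality for the number of missed entries proves (a).

*Part (b).* Apply Theorem 3 to this update, with $\Delta^0=0$ and $\delta=0.01$. For $r\le cL$ the error is at most $\gamma<1$. By (12), each entry is recalled with probability at least $0.98$, and Markov's inequality applies again. Only ReLU units are updated, so $(U^1-U^0)o=0$. The adapter is therefore determined by $\theta$ and by one set of MLP units per block, which leaves at most $2^{KLd}$ possibilities.

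*Part (c).* Fix $\theta$ and an adapter in the set. Its outputs $h_j$ do not depend on the values. Let $I$ be a set of at least $r/2$ entries with $\|h_j\|\le R$. Hoeffding's inequality gives
$$\Pr\Big(\sum_{j\in I}\langle h_j,y_j\rangle\ge\gamma|I|\Big)\le\exp\Big(-\frac{\gamma^2rd}{4R^2}\Big).$$
A union bound over at most $2^{pLd+r}$ pairs of an adapter and a set $I$ proves (c). ∎

**Real adapters.** Except with probability $CLe^{-cd}$, all matrices have operator norm at most $C$. Each sublayer, with its residual connection, is then $(1+C\eta)$-Lipschitz. The outputs are thus $e^{C\sqrt L}$-Lipschitz in $\max_\ell\|b_\ell\|$. A net of $\exp(CL^{3/2}d)$ adapters reproduces the outputs of all adapters with $\|b_\ell\|\le1$ to within $\gamma/2$. The argument for (c), with $\gamma/2$ and $R+1$, then excludes $r\ge CL^{3/2}$.

### A.5 Scores

*Proof of Corollary 5.* For (a), let $Q_1$ be $P$ conditioned on $S\ge v(\lambda)$. It has budget $\lambda$. Apply Theorem 2 with failure probability $\varepsilon\delta/2$, and average over the inputs of the task. For large $L$,
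$$\mathbb E\,|S(\theta^0,b)-S(\theta^1)|\le\varepsilon\delta/2+KCL^{-1/5}\le\varepsilon\delta.$$
Since $S(\theta^1)\ge v(\lambda)$ almost surely, Markov's inequality proves (a).

For (b), take $\lambda=(\kappa+1)/\delta$. The event $E=\{S>v(\lambda)\}$ has $P(E)\le e^{-\lambda d}$. The data processing inequality for the indicator of $E$ gives
$$\Pr(\theta^1\in E)\le\frac{\kappa d+\log2}{\lambda d}\le\delta.$$
Outside this event and the exceptional event of (a), some $b$ has $S(\theta^0,b)>v(\lambda)-\varepsilon\ge S(\theta^1)-\varepsilon$. ∎
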